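# A short convergence proof for the TVL1-L2 alternating minimization algorithm with a fixed penalty parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang and Yin proposed an alternating minimization algorithm for reconstructing images from partial Fourier data. For a fixed penalty parameter, they established convergence of the iterates, finite convergence of certain auxiliary variables, and a rate estimate governed by a submatrix. We derive all three results, with the original constants, from one two-sided estimate of the objective gap. The proof is self-contained and needs no fixed-point theory, subdifferential calculus or separate nonexpansiveness lemma for shrinkage. With the initialization implicit in the original analysis, it also shows that the bound on the number of exceptional iterations bounds the index of the last one. The rate estimate gives q-linear convergence when its factor is less than one, and we determine exactly when this holds.**

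***Index Terms*—alternating minimization, total variation, shrinkage, finite convergence, q-linear convergence, partial Fourier data.**

## I. Introduction

Consider an image with $N$ pixels, observed through a vector $f_p$ of $p$ noisy Fourier coefficients. Let $\mathcal F_p$ be the corresponding partial Fourier matrix, $D_iu$ the discrete gradient of an image $u$ at pixel $i$, and $\Psi=[\psi_1,\dots,\psi_N]$ an orthonormal basis. The TVL1-L2 model recovers the image from

$$\min_u\ \sum_i\|D_iu\|+\tau\|\Psi^\top u\|_1+\frac\lambda2\|\mathcal F_pu-f_p\|^2,\tag{1}$$

where $\tau,\lambda>0$. Yang, Zhang and Yin [14] replace (1) by the penalized problem

$$\min_{z,\mathbf w,u}\ \sum_i\Big(\|\mathbf w_i\|+\frac\beta2\|\mathbf w_i-D_iu\|^2\Big)+\tau\|z\|_1+\frac\beta2\|z-\Psi^\top u\|^2+\frac\lambda2\|\mathcal F_pu-f_p\|^2\tag{2}$$

and minimize alternately in $(z,\mathbf w)$ and in $u$. Their main result concerns a fixed $\beta>0$ and has three parts [14, Theorems 3.3–3.5]. The iterates converge to a solution of (2), certain auxiliary variables become exactly zero, and the remaining error then obeys an explicit rate estimate.

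### A. Existing proofs

The analysis in [14] follows Wang, Yang, Yin and Zhang [13], and its finite convergence argument goes back to Hale, Yin and Zhang [7]. It writes the iteration as a composition of two nonexpansive maps. Convergence is obtained by examining when these maps preserve distances, and finite convergence by separate estimates for scalar and planar shrinkage.

The shortest alternative known to us regards the algorithm as forward–backward splitting [4]. One then quotes the convergence theory of that method and counts exceptional iterations by firm nonexpansiveness, as in Liang, Fadili and Peyré [9, Proposition 3.6] and Garrigos, Rosasco and Villa [6, Theorem 3.9].

### B. A proof through the objective gap

We use one elementary fact: away from a minimizer, a convex function plus a sum of squares grows at least as fast as its quadratic part. This bounds the objective gap from both sides. The upper bound gives convergence, the lower bound then gives finite convergence, and comparing the two gives the rate estimate.

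The ingredients have precedents. The growth inequality is standard. The upper bound is an instance of the three- and four-point argument of Csiszár and Tusnády [5], and the resulting $O(1/k)$ decay is familiar from [2], [3], [8]. Convergence of alternating minimization with quadratic coupling goes back to Acker and Prestel [1]. Detecting an exceptional iteration through the shrinkage residual appears in [6], [9]. Identification times are derived from convergence rates in [11], [12] and from duality gaps in [10].

Our contribution is to show that one two-sided estimate replaces the entire operator analysis, with no loss in any constant. None of the cited results is assumed below.

### C. Notation

Norms without subscripts are Euclidean, $\top$ is the conjugate transpose, and $\langle x,y\rangle=\operatorname{Re}x^\top y$. We write $\|x\|_Q^2=x^\top Qx$ for positive semidefinite $Q$, and $\rho(Q)$ for the spectral radius. Semicolons stack vectors or matrices vertically. Index sets used as subscripts select components or rows, and $Q_{EE}$ is a principal submatrix.

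### D. Organization

Section II recalls the algorithm. Section III proves the gap estimate and presents the three theorems, numbered as in [14]. Section IV compares the argument with earlier ones, and Section V concludes.

## II. Basic algorithm and optimality

### A. An alternating algorithm

Collect $z$ and all $\mathbf w_i$ in a vector $v$ of length $3N$. Let $H$ be the matrix for which $Hu$ lists $\Psi^\top u$ and all $D_iu$ in the same order. A *block* $b$ is either the position of one $z_i$, with threshold $\gamma_b=\tau/\beta$, or the two positions of one $\mathbf w_i$, with threshold $\gamma_b=1/\beta$.

Put $A=\sqrt{\lambda/\beta}\,\mathcal F_p$ and $f=\sqrt{\lambda/\beta}\,f_p$. The unknowns may be real or complex. In the real case $\Psi$ is real, and we list the real and imaginary parts of $A$ and $f$ as separate rows. After multiplication by $2/\beta$, the objective of (2) is

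$$J(v,u)=2\sum_b\gamma_b\|v_b\|+\|Hu-v\|^2+\|Au-f\|^2.$$

Let $M=H^\top H+A^\top A$. This matrix is positive definite because $\Psi$ is orthonormal, and

$$\|u\|_M^2=\|Hu\|^2+\|Au\|^2.\tag{3}$$

*Algorithm 1 ([14]):* For $k=0,1,\dots$, let $v^{k+1}$ minimize $J(\cdot,u^k)$, and then let $u^{k+1}$ minimize $J(v^{k+1},\cdot)$.

Both minimizers are unique. They are given by the shrinkage formula

$$v_b^{k+1}=\begin{cases}0,&\|H_bu^k\|\le\gamma_b,\\[2pt] H_bu^k-\gamma_b\,H_bu^k/\|H_bu^k\|,&\text{otherwise},\end{cases}\tag{4}$$

and by the normal equations

$$Mu^k=H^\top v^k+A^\top f.\tag{5}$$

The starting image $u^0$ is arbitrary. The algorithm never reads $v^0$, which denotes any vector satisfying (5) for $k=0$. Such a vector exists because $H^\top$ is onto. One may equally choose $v^0$ freely and define $u^0$ by (5).

This convention is implicit in [14, (24)], and some such link is necessary for a bound involving $v^0$. For example, when $f_p=0$, the vector $v^0=0$ is already optimal, yet an unrelated large $u^0$ produces $z^1\ne0$.

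### B. Optimality conditions

On a sublevel set of $J$ the vector $v$ is bounded, hence so are $Hu$, $Au$ and $u$. Thus $J$ attains its minimum $J^*$. Any solution $(v^*,u^*)$ minimizes $J$ in each variable separately, so it satisfies (4) and (5) with all superscripts replaced by $*$. For such a solution, put

$$e^k=v^k-v^*,\qquad d^k=u^k-u^*,\qquad \Delta_k=J(v^{k+1},u^k)-J^*.$$

Subtracting the normal equations gives

$$Md^k=H^\top e^k.\tag{6}$$

## III. Convergence analysis

Throughout, $\tau,\lambda,\beta>0$ are fixed, and $(v^k,u^k)$ are the iterates of Algorithm 1 from any starting point as described in Section II-A.

*Lemma 3.1:* Let $\bar x$ minimize $G(x)=g(x)+\|Bx-c\|^2$, where $g$ is real-valued and convex and $B$ is linear. Then

$$G(x)\ge G(\bar x)+\|B(x-\bar x)\|^2\quad\text{for all }x,$$

with equality if $g$ is constant.

*Proof:* Put $a=\|B(x-\bar x)\|^2$ and $\varphi(t)=G(\bar x+t(x-\bar x))-G(\bar x)-at^2$ for $t\in\mathbb R$. The terms in $t^2$ cancel, so $\varphi$ is convex. Also $\varphi(0)=0$ and $\varphi(t)\ge-at^2$. Hence $\varphi(1)\ge\varphi(t)/t\ge-at$ for $0<t\le1$, which gives $\varphi(1)\ge0$. If $g$ is constant, then $\varphi$ is linear, and $\varphi(t)\ge-at^2$ forces $\varphi=0$. ∎

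*Lemma 3.2:* For every solution $(v^*,u^*)$ and every $k\ge0$,

$$\|Hd^k-e^{k+1}\|^2+\|Ad^k\|^2\ \le\ \Delta_k\ \le\ \|d^k\|_M^2-\|e^{k+1}\|^2\ \le\ \|e^k\|^2-\|e^{k+1}\|^2.\tag{7}$$

Consequently,

$$\Delta_k\le\|e^0\|^2/(k+1).\tag{8}$$

*Proof:* The first inequality is Lemma 3.1 for $J$, with $B(v,u)=(Hu-v;Au)$. For the second, evaluate $J$ at the mixed point $(v^*,u^k)$. Lemma 3.1 for $J(\cdot,u^k)$ and its equality case for $J(v^*,\cdot)$ give

$$J(v^{k+1},u^k)+\|e^{k+1}\|^2\ \le\ J(v^*,u^k)\ =\ J^*+\|d^k\|_M^2.$$

The third holds because $\|d^k\|_M^2=\langle Hd^k,e^k\rangle\le\|d^k\|_M\|e^k\|$, by (6) and (3).

Neither step of the algorithm increases $J$. Summing (7) therefore gives $(k+1)\Delta_k\le\Delta_0+\dots+\Delta_k\le\|e^0\|^2$. ∎

*Theorem 3.3:* The iterates $(v^k,u^k)$ converge to a solution of (2).

*Proof:* By (7), the distance from $v^k$ to the $v$-part of any solution is nonincreasing. Together with (5), this shows that the iterates are bounded. By (8), $J(v^{k+1},u^{k+1})\le J^*+\Delta_k\to J^*$, so they have a cluster point that is a solution. Take this point as $(v^*,u^*)$. Then $\|e^k\|$ is nonincreasing and tends to zero along a subsequence. Hence $e^k\to0$, and $d^k\to0$ by (6). ∎

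From now on, $(v^*,u^*)$ is this limit. As in [14], define

$$L_1=\{i:|\psi_i^\top u^*|<\tau/\beta\},\qquad \omega_1=\min_{i\in L_1}\big(\tau/\beta-|\psi_i^\top u^*|\big),$$

$$L_2=\{i:\|D_iu^*\|<1/\beta\},\qquad \omega_2=\min_{i\in L_2}\big(1/\beta-\|D_iu^*\|\big).$$

Put $K_j=\|v^0-v^*\|^2/\omega_j^2$ for $j=1,2$, with $K_j=0$ if $L_j$ is empty.

*Theorem 3.4:* We have

$$z_i^k=z_i^*=0\quad(i\in L_1,\ k>K_1),\qquad\mathbf w_i^k=\mathbf w_i^*=0\quad(i\in L_2,\ k>K_2).$$

In particular, at most $K_1$ iterations produce a nonzero $z_i$ with $i\in L_1$, and at most $K_2$ produce a nonzero $\mathbf w_i$ with $i\in L_2$.

The last sentence is the statement of [14]. The first is stronger, since it also says when the exceptional iterations end.

Let $L$ consist of the positions in $v$ of the variables $z_i$, $i\in L_1$, and $\mathbf w_i$, $i\in L_2$. Let $E$ be its complement, and set

$$T=HM^{-1}H^\top,\qquad q=\sqrt{\rho\big((T^2)_{EE}\big)},$$

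with $q=0$ if $E$ is empty. Since $T=T^\top$, the number $q$ is the norm of $T$ restricted to vectors supported in $E$.

*Theorem 3.5:* For every $k>K=\max\{K_1,K_2\}$,

1) $\|v_E^{k+1}-v_E^*\|\le q\,\|v_E^k-v_E^*\|$;
2) $\|u^{k+1}-u^*\|_{H^\top H}\le q\,\|u^k-u^*\|_{H^\top H}$.

Appendices A and B read these two theorems off Lemma 3.2.

*Remark (not used in the proofs):* Theorem 3.5 gives q-linear convergence when $q<1$. We always have $q\le1$, and

$$q<1\iff\text{no }d\ne0\text{ satisfies both }Ad=0\text{ and }H_Ld=0.\tag{9}$$

To see this, take any $e$ and put $d=M^{-1}H^\top e$. Then $Te=Hd$ and $\langle e,Hd\rangle=\|d\|_M^2$, so

$$\|e\|^2-\|Te\|^2=\|e-Hd\|^2+2\|Ad\|^2.$$

Thus $q\le1$. If $q=1$, some nonzero $e$ supported in $E$ equals $Hd$ with $Ad=0$. Conversely, if $d\neq0$ satisfies $Ad=0$ and $H_Ld=0$, then $e=Hd$ is nonzero, is supported in $E$, and satisfies $Te=e$.

The same argument with $L$ replaced by the empty set shows that $\rho(T^2)=1$ whenever $A$ has a nontrivial null space. Hence the comment after Theorem 3.5 in [14], that $\tau>0$ implies $\rho(T^2)<1$, fails for such undersampled data. The theorem itself is unaffected.

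## IV. Comparison with earlier proofs

### A. Comparison with the original proof

In [14], convergence rests on two lemmas. One gives nonexpansiveness of the affine part of the iteration together with its equality case. The other gives strict decrease of the distance away from fixed points. The proofs of these lemmas and of the convergence theorem are deferred to [13]. Finite convergence then requires a new estimate, carried out for each kind of shrinkage.

Here Lemma 3.2 serves all three theorems. Cluster points are solutions because their objective value is minimal, so the fixed points of the iteration need no study. Both kinds of shrinkage are handled together.

### B. Comparison with forward–backward analysis

Written out in full, the usual forward–backward proof has five stages:

1) Eliminate $u$ and check that the reduced Hessian $I-T$ permits a unit step.
2) Prove that shrinkage is firmly nonexpansive.
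3) Prove that the composed map is averaged, or at least asymptotically regular.
4) Show that its fixed points solve the problem.
5) Return to firm nonexpansiveness to count exceptional iterations.

The descent inequality of [3] can replace stages 3 and 4. The other stages then remain, and convergence and finite convergence rest on different estimates.

The present proof replaces these stages by three applications of Lemma 3.1 and one of the Cauchy–Schwarz inequality. It retains only the short closing steps of the earlier proofs: a subsequence argument, a triangle inequality, and the restriction of $T$ to $E$.

It also gives more information. The arguments in [6], [9], [14] charge a fixed decrease of $\|e^k\|^2$ to each exceptional iteration. This limits their number, but does not by itself prevent one from occurring late. (A time bound is stated in [9] under a nondegeneracy assumption, with a proof by counting.) Here an exceptional iteration forces $\Delta_k\ge\omega_j^2$, and $\Delta_k$ is monotone, so the same constant bounds the last occurrence.

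## V. Conclusion

For a fixed penalty parameter, the global convergence, finite convergence and rate estimate of Yang, Zhang and Yin all follow from (7). Their constants are preserved, and the index from which the rate estimate holds becomes explicit. The only property of $H$ and $A$ used is that $H^\top H+A^\top A$ is positive definite. The proof therefore applies to any sensing and sparsifying operators with this property.

## Appendix A: Proof of Theorem 3.4

Let $b$ be the block of $z_i$ with $i\in L_1$, or of $\mathbf w_i$ with $i\in L_2$, and let $j=1$ or $2$ accordingly. Then $\|H_bu^*\|\le\gamma_b-\omega_j$, so $v_b^*=0$ by (4).

Suppose that $v_b^{k+1}\ne0$ for some $k\ge0$. By (4), $\|H_bu^k-v_b^{k+1}\|=\gamma_b$. The triangle inequality, (7) and (8) give

$$\omega_j^2\le\big\|(H_bu^k-v_b^{k+1})-H_bu^*\big\|^2=\|H_bd^k-e_b^{k+1}\|^2\le\Delta_k\le\frac{\|e^0\|^2}{k+1}.$$

Hence $k+1\le K_j$. ∎

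## Appendix B: Proof of Theorem 3.5

By (7) and (3), $\|e^{k+1}\|^2\le\|d^k\|_M^2-\|Ad^k\|^2=\|Hd^k\|^2$. By (6), $Hd^k=Te^k$. For $k>K$, Theorem 3.4 shows that $e^k$ and $e^{k+1}$ are supported in $E$. Therefore

$$\|e^{k+1}\|\le\|Hd^k\|\le q\,\|e^k\|.\tag{10}$$

This proves assertion 1. The right half of (10) at $k+1$, followed by its left half at $k$, gives $\|Hd^{k+1}\|\le q\|e^{k+1}\|\le q\|Hd^k\|$, which is assertion 2. ∎
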